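# Sinkformers as Quadrature Rules: Tied Repulsive Attention with a Linear Drift Matches Gaussian Moments to $o(1/n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

With symmetric weights, the layers of a Sinkformer perform gradient descent on a non-convex energy. We determine what this descent computes for $n$ tokens, at fixed temperature and without noise. We consider one repulsive head with tied weights, exact Sinkhorn normalization, a positive definite query–key matrix $A$, a linear drift $0\prec M\prec A$, and a step size of order at most $1/\log n$. The dimension is arbitrary but fixed.

We prove that, for almost every input, the tokens converge with depth to an equal-weight quadrature rule for an explicit Gaussian. This rule integrates each polynomial with error $O(n^{-1-c})$ for some $c>0$, whereas independent samples give $n^{-1/2}$. We also show that the minimal energy is $n^{-\theta+o(1)}$, where $\theta=\operatorname{arccosh}(1/\lambda)/\sqrt{1-\lambda^2}$ and $\lambda$ is the largest eigenvalue of $A^{-1}M$. Every local minimum has energy at most $n^{-2\theta/(1+\theta)+o(1)}$. In dimension one, the tokens merge into $\Theta(\log n)$ clusters.

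## 1 Introduction

A Sinkformer (Sander et al., 2022) is a Transformer whose attention matrix is made doubly stochastic by Sinkhorn's algorithm. Given tokens $x_1,\dots,x_n\in\mathbb R^d$, we study the residual layer

$$x_i\leftarrow x_i+\eta\Big(Mx_i+\sum_{j=1}^nP_{ij}W_Vx_j\Big),\qquad P=\texttt{Sinkhorn}\big((x_i^\top Ax_j)_{i,j}\big).\tag{1}$$

Here $A=W_Q^\top W_K$, and $P$ is the doubly stochastic matrix obtained by rescaling the rows and columns of $(e^{x_i^\top Ax_j})$. The matrix $M$ is a linear feed-forward term and $\eta$ is a step size.

Sander et al. showed that Sinkhorn attention descends an energy when $A$ is symmetric and $W_V=-A$. They suggested reading a deep Sinkformer as an argmin layer. Since the energy is not convex in the token positions, two questions remain. Does the network reach a good minimum, and what does that minimum compute?

We answer these questions for $0\prec M\prec A$. The endpoints of this range are the two models of Sander et al.: $M=0$ is plain attention, and $M=A$ is the map they relate to the heat equation. Under these assumptions, and for fixed $d$, our contributions are the following.

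- For almost every input and $\eta\lesssim1/\log n$, the tokens converge with depth. For an explicit Gaussian $\gamma$ and every polynomial $f$, their limits satisfy
$$\sum_{i=1}^nf(x_i)-n\int f\,d\gamma=O(n^{-c})$$
(Theorem 1). This sum is not divided by $n$. For independent samples of $\gamma$, it has order $\sqrt n$.
- We find the exact exponent of the minimal energy. It is also the exact exponent of the squared worst-case error of equal-weight quadrature in the Hilbert space of the Mehler kernel (Theorem 2).
- For $d=1$, the limit has $\Theta(\log n)$ distinct points, although the interaction is repulsive (Proposition 5).

These results concern the infinite-depth limit. We do not bound the number of layers needed to approach it.

## 2 Background and related work

**Token dynamics.** Geshkovski et al. (2023) proved clustering results for SoftMax attention. Castin et al. (2025) showed that several attention dynamics, including the Sinkhorn one, preserve Gaussian measures. Agarwal et al. (2024) studied the heat limit of Sinkformers as the temperature vanishes. Hardion and Lacombe (2026) proved convergence of the related Sinkhorn divergence flow for a non-singular Gaussian source and a Gaussian target. Our input is instead almost any finite configuration, and the temperature is fixed.

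**Quadrature by interacting particles.** Xu et al. (2022) bounded the error of global minimizers of a maximum mean discrepancy (MMD) by $1/n$ up to logarithms, for smooth kernels and light-tailed targets. Chen et al. (2025) showed that stationary points whose MMD vanishes integrate a fixed function with error $o(\mathrm{MMD})$. Their noisy descent reaches $1/n$ up to logarithms from a good initialization. Our Proposition 4 is a quadratic form of this super-convergence.

Logarajah et al. (2026) studied local minima of the MMD when the weights are also optimized. We are not aware of an earlier guarantee of order $n^{-1-c}$ for a Gaussian target, with equal weights, from almost every initialization.

**Equal and unequal weights.** With free weights, Gauss–Hermite rules converge faster than any power of $n$ in Hermite spaces of analytic functions (Irrgeher et al., 2015). Karvonen et al. (2021) used rescaled Gauss–Hermite rules for Gaussian kernels, and a rescaling also underlies our Lemma 2. Our lower bound adapts Bernstein's argument on the outermost weight (see Gilboa and Peled, 2017). The matching upper bound uses a theorem of Kane (2015).

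**Other tools.** The representation of symmetric Sinkhorn scalings in a reproducing kernel Hilbert space comes from Feydy et al. (2019) and Lavenant et al. (2024). Kernels diagonalized by a diffusion generator appear in Chewi et al. (2020). Boufadène and Vialard (2023) used diffusion to exclude local minima in the space of measures. A single token cannot be diffused, and controlling this obstruction is the main difficulty here.

## 3 Sinkformers with a linear drift

**Assumption 1.** *The matrices $A$ and $M$ are symmetric, $0\prec M\prec A$, and $W_V=-A$. They are the same in all layers and do not depend on $n$.*

Let $\lambda\in(0,1)$ be the largest eigenvalue of $A^{-1}M$. We define

$$\gamma=\mathcal N\big(0,(AM^{-1}A-M)^{-1}\big),\qquad \theta=\theta(\lambda)=\frac{\operatorname{arccosh}(1/\lambda)}{\sqrt{1-\lambda^2}},\qquad \alpha=\frac{2\theta}{1+\theta}.$$

One has $1<\alpha<\theta$. For instance, $\gamma$ is the standard Gaussian when $A=I/\varepsilon$, $M=\lambda A$ and $\lambda=\sqrt{1+\varepsilon^2/4}-\varepsilon/2$, at any temperature $\varepsilon>0$.

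**Energy.** Let $\mu=\frac1n\sum_i\delta_{x_i}$ and $c_0=\det(I-(A^{-1}M)^2)^{-1/2}$. We set

$$\mathcal E(\mu)=\frac1{2n}\sum_{i,j}P_{ij}\big(x_i^\top Ax_j-\log(nP_{ij})\big)-\frac1{2n}\sum_ix_i^\top Mx_i+\frac12\log c_0 .$$

The first term is the functional $\mathcal F^\infty$ of Sander et al. An *equilibrium* is a critical point of $\mathcal E$ in $(\mathbb R^d)^n$. It is *stable* if the Hessian there is positive semi-definite. In particular, local minima are stable equilibria.

**Proposition 1 (Convergence with depth).** *Suppose Assumption 1 and $0<\eta<1/(\|A\|(1+4\log n))$. For every input, the iterates of (1) converge to an equilibrium. For Lebesgue-almost every input, this equilibrium is stable.*

A proof is given in Appendix A.2.

**The Mehler kernel.** Sinkhorn's algorithm ignores terms of the cost that depend on only one token (Sander et al., 2022, Proposition 1). We may therefore replace $e^{x^\top Ay}$ by

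$$k(x,y)=c_0\exp\big(x^\top Ay-\tfrac12x^\top Mx-\tfrac12y^\top My\big).$$

This is a Mehler kernel, diagonalized by the Hermite polynomials of $\gamma$. Let $\mathcal H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and let

$$\mathrm{MMD}(\mu)=\sup_{\|f\|\le1}\Big|\int f\,d\mu-\int f\,d\gamma\Big|.$$

For $n$ independent samples of $\gamma$, the expectation of $\mathrm{MMD}^2$ is a constant times $1/n$.

There are positive numbers $u_i$ with $P_{ij}=k(x_i,x_j)/(nu_iu_j)$. Our analysis uses

$$u=\frac1n\sum_j\frac{k(x_j,\cdot)}{u_j}\in\mathcal H,\qquad \delta=\|u-1\|,\qquad p=\max_iP_{ii}.$$

When $n\delta^2\le1/4$, the quantities $\delta^2$, $\mathcal E$ and $\mathrm{MMD}^2$ agree up to absolute constants (Lemma 1).

## 4 Attention and quadrature

We now state our main result.

**Theorem 1 (Sinkformers compute quadrature rules).** *Suppose Assumption 1 and fix $\beta\in(1,\alpha)$. For $n$ large enough, every stable equilibrium satisfies*

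$$\mathcal E(\mu)\le n^{-\beta},\qquad \mathrm{MMD}(\mu)^2\le n^{-\beta},\qquad \Big|\int f\,d\mu-\int f\,d\gamma\Big|\le C_f\,n^{-\beta}$$

*for every polynomial $f$, where $C_f$ depends only on $f,A,M,\beta$. In particular, if $0<\eta<1/(\|A\|(1+4\log n))$, these bounds hold for the infinite-depth output of (1) on almost every input.*

No bound or distributional assumption is placed on the input. A null set must be excluded, since tokens that start equal remain equal.

The theorem follows from three estimates, each stated under Assumption 1 and for large $n$. They are proved in Appendices A.3 to A.5.

**Proposition 2 (Stability controls the error).** *Every stable equilibrium satisfies $\delta^2\le C(\log n)^{d+1}\,p/n$.*

At an equilibrium, each token is a critical point of $\log u$. The average Laplacian of $\log u$ over the tokens is at most $-c\delta^2$, so some tokens have unstable directions. Only the interaction can stabilize them. The interaction has numerical rank $O((\log n)^d)$, so few tokens can be held in this way, and each one is held with a strength controlled by $P_{ii}$.

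Since $p\le1$, this already gives the rate $1/n$ up to logarithms. To improve on it, we must exclude outlying tokens that attend largely to themselves.

**Proposition 3 (Attention is delocalized).** *Every stable equilibrium satisfies $\max_{i,j}P_{ij}=p\le n^{-\frac{\theta-1}{\theta+1}+o(1)}$.*

The Cauchy–Schwarz inequality would now give moment errors of order $\delta$. Stationarity improves this to $\delta^2$.

**Proposition 4 (Moment errors are quadratic).** *For every polynomial $f$, there are $C$ and $r$ such that every equilibrium satisfies*

$$\Big|\int f\,d\mu-\int f\,d\gamma\Big|\le C(\log n)^r\,(\delta^2+n^{-\theta}).$$

## 5 Attention and optimality

The kernel is analytic, so one might expect the best error to decay faster than any power of $n$. Equal weights prevent this. High accuracy requires nodes far in the tails of $\gamma$, where a weight of $1/n$ is too large.

**Theorem 2 (The optimal exponent).** *Suppose Assumption 1. Taking infima over all configurations of $n$ tokens,*

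$$\inf\mathcal E(\mu)=n^{-\theta+o(1)},\qquad \inf\mathrm{MMD}(\mu)^2=n^{-\theta+o(1)}.$$

*Moreover, for $f_0(x)=x^\top(A-MA^{-1}M)x$, every equilibrium satisfies $\int f_0\,d\gamma-\int f_0\,d\mu\ge n^{-\theta-o(1)}$.*

A proof is given in Appendix A.7. For almost every input, the limiting energy and the error on $f_0$ thus lie between $n^{-\theta-o(1)}$ and $n^{-\alpha+o(1)}$.

| $\lambda$ | $0.9$ | $0.5$ | $0.1$ |
|---|---|---|---|
| $\alpha$ (guaranteed for all stable equilibria) | $1.03$ | $1.21$ | $1.50$ |
| $\theta$ (exact for global minima) | $1.07$ | $1.52$ | $3.01$ |

Both exponents tend to $1$ as $\lambda\to1$. Hence no exponent larger than $1$ holds at all temperatures.

The lower bound also constrains the shape of the output.

**Proposition 5 (Clustering in dimension one).** *Suppose Assumption 1 and $d=1$. There are $c,C>0$ such that, for large $n$, every stable equilibrium has between $c\log n$ and $C\log n$ distinct points.*

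A proof is given in Appendix A.8.

## Conclusion

Under Assumption 1, a deep Sinkformer maps almost every input to a quadrature rule for a Gaussian, with error $o(1/n)$ on each polynomial. The proof uses two properties that SoftMax attention lacks: the Euclidean gradient structure, and the invariance that makes the attention kernel a Mehler kernel.

We do not know whether all stable equilibria reach the optimal exponent $\theta$. Bounds on the depth, finitely many Sinkhorn iterations, and a dimension growing with $n$ are also left open.

# Appendix

Section A.1 collects notation and two lemmas. The remaining sections prove the Propositions and the Theorems.

## A Proofs

### A.1 Notation and preliminary lemmas

Constants $c,C>0$ may depend on $A$, $M$ and on parameters fixed during a proof, but never on $n$ or on the tokens. All $o(\cdot)$ terms are uniform in the tokens. Asymptotic estimates are meant for large $n$.

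**Coordinates.** Equilibria and their stability are invariant under linear changes of variables. After applying $A^{1/2}$ and a rotation, we may compute $\mathcal E$ with $A=I$ and

$$M=L=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda=\lambda_1\ge\dots\ge\lambda_d>0 .$$

Then $\gamma$ has precision $L^{-1}-L$, and $k(x,y)\gamma(dy)=\mathcal N(Lx,L)(dy)$.

Let $h_m$, $m\in\mathbb N^d$, be the orthonormal Hermite polynomials of $\gamma$. Write $\hat f(m)=\int fh_m\,d\gamma$ and $L^m=\prod_j\lambda_j^{m_j}$. Mehler's formula gives

$$k(x,y)=\sum_mL^mh_m(x)h_m(y),\qquad \|f\|^2=\sum_mL^{-m}\hat f(m)^2,\qquad \langle f,1\rangle=\int f\,d\gamma .$$

**The attention matrix.** The matrix $P$ is symmetric, positive semi-definite and stochastic. Hence its operator norm is $1$, and $p\ge1/n$. Also

$$P_{ij}=\sqrt{P_{ii}P_{jj}}\,e^{-|x_i-x_j|^2/2}.$$

This gives $\max_{i,j}P_{ij}=p$. With $b_i=\sum_jP_{ij}x_j$, it also gives

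$$|x_i-b_i|^2\le\sum_jP_{ij}|x_i-x_j|^2\le-2\sum_jP_{ij}\log P_{ij}\le2\log n.\tag{2}$$

The row sums of $P$ give $u(x_i)=u_i$. We set $v=u-1$.

**Lemma 1.** *For every configuration, the following hold.*

1. *$\langle f,u\rangle=\int(f/u)\,d\mu$ for all $f\in\mathcal H$. In particular, $\|u\|=1$ and $\hat u(0)=1-\delta^2/2>0$.*
2. *$|1-1/u_i|\le\delta\sqrt{nP_{ii}}$ and $1/u_i\le\sqrt n$.*
3. *$\delta^2\le2\mathcal E\le\mathrm{MMD}^2$. If $n\delta^2\le1/4$, then $2/3\le u_i\le2$ and $\mathrm{MMD}\le3\delta$.*

*Proof.* Item 1 is the reproducing property. Item 2 follows from $|u_i-1|\le\delta\sqrt{k(x_i,x_i)}$ and $1\le k(x_i,x_i)=nP_{ii}u_i^2$.

Substituting $nP_{ij}=k(x_i,x_j)/(u_iu_j)$ in the energy gives $\mathcal E=\int\log u\,d\mu$. By Jensen's inequality,

$$\mathcal E\ge-\log\int u^{-1}d\mu=-\log(1-\delta^2/2)\ge\delta^2/2 .$$

Let $k_\mu=\int k(x,\cdot)\,d\mu(x)$. The function $k_\mu-1$ is orthogonal to $1$ and has norm $\mathrm{MMD}$. Therefore

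$$\mathcal E\le\log\langle u,k_\mu\rangle\le\log\|k_\mu\|=\tfrac12\log(1+\mathrm{MMD}^2).$$

Finally, suppose $n\delta^2\le1/4$. Item 2 gives the bounds on $u_i$. The vectors $k(x_i,\cdot)/(\sqrt n\,u_i)$ have Gram matrix $P$, so $\int(f/u)^2d\mu\le\|f\|^2$. It follows that

$$\Big|\int f\,d\mu-\int f\,d\gamma\Big|=\Big|\langle f,v\rangle+\int u\,\frac fu\,\frac vu\,d\mu\Big|\le3\delta\|f\|.\qquad\square$$

**Nonnegative test functions.** Let $\mathcal B$ be the reproducing kernel Hilbert space of $e^{zz'}$ on $\mathbb R$. Its norm is $\|\sum_jc_jz^j\|_{\mathcal B}^2=\sum_jj!\,c_j^2$. Comparing reproducing kernels gives two facts.

- The map $F\mapsto F(z+X)e^{-Xz-X^2/2}$ is an isometry of $\mathcal B$ for each real $X$.
- For $0<s<1$, the map $g\mapsto(1-s^2)^{1/4}e^{sz^2/2}g$ is an isometry from the one-dimensional space $\mathcal H$ with $L=s$ onto $\mathcal B$.

Let $(\cdot,\cdot)$ and $|\cdot|_2$ denote the inner product and norm of $L^2(\mathcal N(0,1))$, and let $q_N$ be its orthonormal Hermite polynomials. We use three classical facts (Szegő, 1975). First, $q_N(y)^2e^{-y^2/2}$ is bounded uniformly in $N$ and $y$. Second, the largest zero of $q_N$ is less than $2\sqrt N$ and is asymptotic to it. Third, the Plancherel–Rotach formula (Theorem 8.22.9 there) gives

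$$\log q_N\big(2\sqrt N\cosh(r/2)\big)^2=N(1+r+e^{-r})+o(N),\tag{3}$$

uniformly for $r$ in compact subsets of $(0,\infty)$.

**Lemma 2.** *Let $s\in[\lambda_d,\lambda]$, $t=\operatorname{arccosh}(1/s)$ and $\omega=\sinh t$, so that $\theta(s)=t\coth t$. The following hold uniformly in $s$.*

1. *For polynomials $q,\tilde q$ of degree at most $N$, the function $F(y)=q(\sqrt\omega y)\,\tilde q(\sqrt\omega y)\exp(e^{-t}y^2/2)$ satisfies*
$$\int F\,d\mathcal N(0,s)=\frac{(q,\tilde q)}{\sqrt{s\omega}},\qquad \|F\|_{\mathcal B}\le C\sqrt{N+1}\,e^{Nt}|q|_2|\tilde q|_2 .$$
2. *Let $y_N=\sqrt{2N\coth(t/2)}$. There is $F_N\ge0$ with $\|F_N\|_{\mathcal B}\le1$ such that*
$$\inf_{y\ge y_N}F_N(y)\ge e^{y_N^2/2-o(N)},\qquad \int F_N\,d\mathcal N(0,s)\le Ce^{-\theta(s)(1-s)y_N^2/2}.$$

*Proof.* The integral in item 1 follows from $1/s-e^{-t}=\omega$. For the norm, use the second isometry with parameter $e^{-t}$, whose Gaussian has variance $1/(2\omega)$. Since $q\tilde q$ has degree at most $2N$,

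$$\|F\|_{\mathcal B}^2\le Ce^{2Nt}\int q(y)^2\tilde q(y)^2e^{-y^2}dy .$$

We conclude with the bound $q(y)^2e^{-y^2/2}\le C(N+1)|q|_2^2$.

For item 2, take $q=\tilde q=q_N$ and divide $F$ by $C\sqrt{N+1}\,e^{Nt}$. Direct computation gives

$$\sqrt\omega\,y_N=2\sqrt N\cosh(t/2),\qquad (1-e^{-t})\frac{y_N^2}2=N(1+e^{-t}),\qquad \theta(s)(1-s)\frac{y_N^2}2=Nt .$$

The first two identities and (3) with $r=t$ give $\log F_N(y_N)=y_N^2/2+o(N)$. The function $F_N$ increases on $[y_N,\infty)$, which lies beyond its last zero. The third identity gives the bound on the integral. $\square$

### A.2 Convergence with depth – Proof of Proposition 1

Write $P_{ij}=\exp(x_i\cdot x_j-g_i-g_j)$. The Jacobian of the row sums with respect to $g$ is $-(I+P)$, which is invertible. Thus $g$ and $\mathcal E$ are real analytic functions of the tokens.

The matrix $P$ maximizes $\sum_{i,j}P'_{ij}(x_i\cdot x_j-\log(nP'_{ij}))$ over doubly stochastic matrices $P'$. Choosing $P'=I$ shows that $\mathcal E$ is coercive, because $L\prec I$. The envelope theorem gives

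$$\nabla_{x_i}(n\mathcal E)=b_i-Lx_i=\nabla\log u(x_i).\tag{4}$$

We differentiate in a direction $\xi$. With $s_{ij}=\xi_i\cdot x_j+\xi_j\cdot x_i$, we have $\dot P_{ij}=P_{ij}(s_{ij}-\dot g_i-\dot g_j)$. The rows of $\dot P$ sum to zero, and these conditions are the normal equations of the least squares problem below. The Hessian of $n\mathcal E$ is therefore

$$Q(\xi)=\sum_{i,j}P_{ij}\,\xi_i\cdot\xi_j+\frac12\min_{\phi\in\mathbb R^n}\sum_{i,j}P_{ij}(s_{ij}-\phi_i-\phi_j)^2-\sum_i\xi_i^\top L\xi_i.\tag{5}$$

For $\phi_i=\xi_i\cdot x_i$, the residual equals $-(\xi_i-\xi_j)\cdot(x_i-x_j)$. By (2),

$$-|\xi|^2\le Q(\xi)\le(1+4\log n)|\xi|^2 .$$

In the original coordinates, (1) is thus gradient descent on the coercive analytic function $n\mathcal E$, whose Hessian has norm at most $\|A\|(1+4\log n)<1/\eta$.

For an analytic function and such a step, bounded gradient descent sequences converge to a critical point (Absil et al., 2005). For a $C^2$ function and such a step, the inputs converging to a critical point with a negative Hessian eigenvalue form a null set, even when critical points are not isolated (Panageas and Piliouras, 2017). $\square$

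### A.3 Stability controls the error – Proof of Proposition 2

**The trace identity.** At any equilibrium, (4) and (2) give

$$b_i=Lx_i,\qquad \nabla u(x_i)=0,\qquad |x_i|\le\frac{\sqrt{2\log n}}{1-\lambda}.\tag{6}$$

Define

$$H_i=\nabla^2\log u(x_i)=\sum_jP_{ij}(x_j-b_i)(x_j-b_i)^\top-L .$$

The Ornstein–Uhlenbeck operator $\mathcal L=\Delta-(L^{-1}-L)x\cdot\nabla$ satisfies $\mathcal Lh_m=-a_mh_m$, where $a_m=\sum_jm_j(\lambda_j^{-1}-\lambda_j)$.

We have $\hat u(m)=L^m\,n^{-1}\sum_ih_m(x_i)/u_i$. Fix $\varrho\in(1,1/\lambda)$. Lemma 1, Mehler's formula and (6) give

$$\sum_m\varrho^{|m|}L^{-m}\hat u(m)^2\le\sum_i\sum_m\varrho^{|m|}L^mh_m(x_i)^2\le n^C.\tag{7}$$

In particular, differential operators with polynomial coefficients act termwise on $u$ and map it into $\mathcal H$.

Since $\nabla u(x_i)=0$, we have $\operatorname{tr}H_i=\mathcal Lu(x_i)/u_i$. Lemma 1 then shows that, at every equilibrium,

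$$-\frac1n\sum_i\operatorname{tr}H_i=\langle-\mathcal Lu,u\rangle=\sum_ma_mL^{-m}\hat u(m)^2\ge c\big(1-\hat u(0)^2\big)\ge\frac c2\,\delta^2.\tag{8}$$

**Few tokens have unstable directions.** Take $\phi_i=\xi_i\cdot b_i$ in (5) and expand the square. Stability gives

$$0\le\sum_i\xi_i^\top H_i\xi_i+\sum_{i,j}\xi_i^\top\Gamma_{ij}\xi_j,\qquad \Gamma_{ij}=P_{ij}\big(I+(x_j-Lx_i)(x_i-Lx_j)^\top\big).\tag{9}$$

Recall that $P_{ij}=e^{-g_i}e^{-g_j}e^{x_i\cdot x_j}$. Here $e^{-g_i}\le1$ because $P_{ii}\le1$, and $|x_i\cdot x_j|\le C\log n$ by (6). Replace $e^{x_i\cdot x_j}$ by a Taylor polynomial of degree $D=O(\log n)$ with error at most $n^{-6}$. This changes $\Gamma$ into a matrix $\Gamma'$ with $\|\Gamma-\Gamma'\|_{\rm op}\le n^{-4}$.

Every column of $\Gamma'$ has the form $(e^{-g_i}R(x_i))_i$, where $R$ is an $\mathbb R^d$-valued polynomial of degree at most $D+2$. Hence $\operatorname{rank}\Gamma'\le r:=d(D+3)^d$.

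Suppose that more than $r$ of the matrices $H_i$ have an eigenvalue below $-n^{-3}$. The corresponding eigenvectors, placed in their respective blocks, span a space containing a nonzero $\xi\in\ker\Gamma'$. This $\xi$ violates (9). So there are at most $r$ such indices.

For each of them, apply (9) to vectors supported on that index. With (2), this gives

$$H_i\succeq-\Gamma_{ii}\succeq-p(1+2\log n)I .$$

Inserting these bounds in (8) yields

$$\frac c2\,\delta^2\le dn^{-3}+\frac{dr(1+2\log n)\,p}n .$$

Since $p\ge1/n$, the result follows. $\square$

### A.4 Attention is delocalized – Proof of Proposition 3

Let $\kappa=(\theta-1)/(\theta+1)$. We may assume $p\ge n^{-\kappa}$. Choose $i$ with $P_{ii}=p$, and set

$$x=x_i,\qquad \rho=|(I-L)x|,\qquad \Lambda=1+\delta\sqrt{n/p}.$$

Proposition 2 gives $\Lambda=n^{o(1)}$, and Lemma 1 gives $1/u_i\le\Lambda$. Therefore

$$\frac{np}{\Lambda^2}\le k(x,x)=c_0e^{x^\top(I-L)x}\le c_0e^{\rho^2/(1-\lambda)}.\tag{10}$$

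Together with (2), this shows $c\log n\le\rho^2\le2\log n$.

**Reduction to one dimension.** Set $\mathbf e=(I-L)x/\rho$ and $s=\mathbf e^\top L\mathbf e\in[\lambda_d,\lambda]$. Let $z_j=\mathbf e\cdot(x_j-x)$ and $Z\sim\mathcal N(-\rho,s)$. For $T\in\mathcal B$, define

$$\tilde T(y)=T(\mathbf e\cdot(y-x))\,k(x,y).$$

If $T_\zeta(z)=e^{\zeta z}$, then $\tilde T_\zeta$ is a multiple of $k(x+\zeta\mathbf e,\cdot)$, and $\langle\tilde T_\zeta,\tilde T_{\zeta'}\rangle=k(x,x)e^{\zeta\zeta'}$. By density, $\|\tilde T\|=\sqrt{k(x,x)}\,\|T\|_{\mathcal B}$ for all $T\in\mathcal B$.

Moreover, $\langle\tilde T,u\rangle=u_i\sum_jP_{ij}T(z_j)$ and $\langle\tilde T,1\rangle=\mathbb E\,T(Z)$. Hence

$$\Big|\sum_jP_{ij}T(z_j)-\frac{\mathbb E\,T(Z)}{u_i}\Big|\le\delta\sqrt{np}\,\|T\|_{\mathcal B}\le\Lambda p\,\|T\|_{\mathcal B}.\tag{11}$$

**Using the balance of forces.** Since $b_i=Lx$, we have $\sum_jP_{ij}(z_j+\rho)=0$. Let $\psi\ge0$ satisfy $\|\psi\|_{\mathcal B}\le1$, and set

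$$\Psi(z)=\int_0^z\psi,\qquad J=\int_{-\rho}^0\psi,\qquad T(z)=(z+\rho)\Psi(z).$$

The power series formula for the norm gives $\|\Psi\|_{\mathcal B}\le1$ and $\|z\Psi\|_{\mathcal B}\le\sqrt2$. Thus $\|T\|_{\mathcal B}\le\rho+2$.

The function

$$T(z)+J(z+\rho)=(z+\rho)\int_{-\rho}^z\psi$$

is nonnegative, and it equals $\rho J$ at $z_i=0$. It follows that $\sum_jP_{ij}T(z_j)\ge p\rho J$.

Gaussian integration by parts gives $\mathbb E\,T(Z)=s\,\mathbb E\,\psi(Z)$. It is justified because $\psi(z)\le e^{z^2/2}$ and $s<1$. Now (11) yields

$$p\,\big(\rho J-\Lambda(\rho+2)\big)\le\Lambda\,\mathbb E\,\psi(Z).\tag{12}$$

**Choice of $\psi$.** Let $X=\rho/(1-s)$ and fix $0<\epsilon<1-\lambda$. In Lemma 2, choose $N$ with $y_N=(1-\epsilon)X+O(1)$. Set

$$\psi(z)=F_N(z+X)\,e^{-Xz-X^2/2}.$$

Then $\psi\ge0$ and $\|\psi\|_{\mathcal B}\le1$.

The interval $[y_N-X,\,y_N-X+1]$ lies in $[-\rho,0]$. On this interval, $\psi\ge e^{\epsilon^2X^2/2-o(X^2)}$. So $J\ge n^c$, and the factor multiplying $p$ in (12) is at least $1$.

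Since $Z+X\sim\mathcal N(sX,s)$, we have

$$\mathbb E\,\psi(Z)=e^{(1-s)X^2/2}\int F_N\,d\mathcal N(0,s)\le\exp\Big(\frac{(1-s)X^2}2\big(1-(1-\epsilon)^2\theta(s)\big)+o(X^2)\Big).$$

As $\epsilon$ is arbitrary, (12) gives

$$\log p\le-\frac{\theta(s)-1}{2(1-s)}\,\rho^2+o(\log n).$$

The formula $\theta(s)=\int_0^\infty(1+s\cosh r)^{-1}dr$ shows that $\theta(\cdot)$ is decreasing and convex, with $\theta(1)=1$. By convexity,

$$\frac{\theta(s)-1}{1-s}\ge\frac{\theta-1}{1-\lambda}.$$

Using (10), we obtain $\log p\le-\frac{\theta-1}2\log(np)+o(\log n)$. This rearranges to $p\le n^{-\kappa+o(1)}$. $\square$

### A.5 Moment errors are quadratic – Proof of Proposition 4

Let $S_r=\sum_m(1+|m|)^rL^{-m}\hat v(m)^2$. Split this sum at $|m|=C'\log n$ with $C'$ large, and use (7) for the tail. This gives

$$S_r\le C(\log n)^r\delta^2+n^{-\theta}.$$

In the Hermite basis, a differential operator $\mathcal D$ with polynomial coefficients is a band matrix with polynomially growing entries. The weights $L^{-m}$ are comparable within a band. Hence $|\langle\mathcal Dv,v\rangle|\le CS_r$ for some $r$ depending on $\mathcal D$.

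Fix $m\ne0$. Since $\nabla v$ vanishes at every token, Lemma 1 gives

$$0=\langle\nabla h_m\cdot\nabla v,\,1+v\rangle=a_m\hat v(m)+\langle\nabla h_m\cdot\nabla v,\,v\rangle .$$

So $|\hat v(m)|\le CS_r$, with $C$ and $r$ depending on $m$. We also have $\hat v(0)=-\delta^2/2$.

For a polynomial $f$, Lemma 1 gives $\int f\,d\mu=\langle fu,u\rangle$. Therefore

$$\int f\,d\mu-\int f\,d\gamma=\langle f,v\rangle+\int fv\,d\gamma+\langle fv,v\rangle .$$

The first two terms are fixed finite combinations of the coefficients $\hat v(m)$. All three terms are thus at most $CS_r$ in absolute value. $\square$

### A.6 Sinkformers compute quadrature rules – Proof of Theorem 1

Propositions 2 and 3 give $\delta^2\le n^{-1-\kappa+o(1)}=n^{-\alpha+o(1)}$. In particular $n\delta^2\le1/4$, so Lemma 1 bounds $\mathcal E$ and $\mathrm{MMD}^2$. Since $\alpha<\theta$, Proposition 4 bounds the moment errors. The last assertion follows from Proposition 1. $\square$

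### A.7 The optimal exponent – Proof of Theorem 2

By Lemma 1, the first assertion follows from two bounds: $\delta^2\ge n^{-\theta-o(1)}$ for every configuration, and $\mathrm{MMD}^2\le n^{-\theta+o(1)}$ for some configuration.

**Lower bound.** Suppose that, for some $\theta'>\theta$, there are configurations with $\delta^2\le n^{-\theta'}$ for arbitrarily large $n$. Then $2/3\le u_i\le2$. Take $s=\lambda$ in Lemma 2. Fix $\theta<\theta_1<\theta_2<\theta'$, and let $N_l=\lfloor\theta_l\log n/(2t)\rfloor$ for $l=1,2$.

Let $x^{(1)}$ denote the first coordinate, and put $\zeta_i=\sqrt\omega\,x_i^{(1)}$. With $F$ as in item 1 of Lemma 2, apply $|\langle g,v\rangle|\le\delta\|g\|$ to

$$g(x)=F(x^{(1)})\,e^{-\lambda(x^{(1)})^2/2}.$$

We have $(\lambda-e^{-t})/\omega=1-\tanh t$. Thus, for all $q,\tilde q$ of degree at most $N_2$,

$$\Big|\sum_iw_i\,q(\zeta_i)\tilde q(\zeta_i)-(q,\tilde q)\Big|\le n^{-c}|q|_2|\tilde q|_2,\qquad w_i=\frac{c_1}{nu_i}e^{-(1-\tanh t)\zeta_i^2/2},\tag{13}$$

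where $c_1>0$ depends only on $\lambda$.

Let $\zeta^*$ be the largest zero of $q_{N_2}$. Let $q$ be the multiple of $q_{N_2}(y)/(y-\zeta^*)$ with $|q|_2=1$. Orthogonality gives $(q,yq)=\zeta^*$, and the three-term recurrence gives $|yq|_2\le2\sqrt{N_2}$. Applying (13) to the pairs $(q,q)$ and $(q,yq)$ shows that some $\zeta_i$ is at least $(2-o(1))\sqrt{N_2}$.

Write this point as $\zeta_i=2\sqrt{N_1}\cosh(r/2)$, where $r$ is bounded away from $0$. There are two cases.

- If $r\ge t$, then $k(x_i,x_i)\le nu_i^2\le4n$ gives
$$\log(4n)\ge(1-\lambda)\,\zeta_i^2/\omega\ge2N_1\tanh t .$$
- If $r<t$, then (13) gives $w_i\,q_{N_1}(\zeta_i)^2\le2$. By (3),
$$\log n\ge N_1\big[r-\sinh r+(1+\cosh r)\tanh t\big]-o(\log n).$$
The bracket has derivative $\sinh r\,(\tanh t-\tanh(r/2))\ge0$ on $[0,t]$. It is therefore at least its value $2\tanh t$ at $r=0$.

In both cases, $\log n\ge(\theta_1/\theta-o(1))\log n$. This is a contradiction.

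**The quadratic moment.** In our coordinates, $f_0(x)=|x|^2-|Lx|^2$ and $\int f_0\,d\gamma=\operatorname{tr}L$. At an equilibrium, the column sums of $P$ and the identity $b_i=Lx_i$ give

$$-\frac1n\sum_i\operatorname{tr}H_i=\int f_0\,d\gamma-\int f_0\,d\mu .$$

By (8) and the lower bound, this is at least $n^{-\theta-o(1)}$.

**Upper bound: removing the tails.** Fix $0<\theta'<\theta$ and $\epsilon>0$ with $(1+\epsilon)\theta'<\theta$. Let $t_j=\operatorname{arccosh}(1/\lambda_j)$, $\omega_j=\sinh t_j$ and $\mathbf t=(t_1,\dots,t_d)$. Define

$$\tau=\theta'\log n,\qquad W(y)=\frac12\sum_jt_j\omega_jy_j^2,\qquad \Omega=\{W\le(1+\epsilon)\tau\}.$$

We have $\lambda_j^{-1}-\lambda_j=t_j\omega_j/\theta(\lambda_j)\le t_j\omega_j/\theta$. So the density of $\gamma$ is at least $ce^{-W/\theta}$, which is at least $n^{-1+c}$ on $\Omega$.

Let $\varphi_m$ be the Hermite functions that are orthonormal in $L^2(dy)$ with $\varphi_0\propto\exp(-\sum_j\omega_jy_j^2/2)$. They are uniformly bounded, and $\|\varphi_m\|_{L^1}\le C(1+|m|)^d$. Since $e^{-t_j}+\omega_j=1/\lambda_j$, Mehler's formula gives

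$$\gamma(x)k(x,y)\gamma(y)=C\sum_me^{-\mathbf t\cdot m}\varphi_m(x)\varphi_m(y).\tag{14}$$

For any $a>0$, it also gives

$$\sum_me^{-a\,\mathbf t\cdot m}\varphi_m(y)^2=C_a\exp\Big(-\sum_j\omega_jy_j^2\tanh(at_j/2)\Big).$$

Let $\mathcal I=\{m:\mathbf t\cdot m\le\tau\}$, a set of size $O((\log n)^d)$. For a small fixed $a$ and all $m\in\mathcal I$, the last identity yields

$$\varphi_m(y)^2\le C\exp\Big(a\Big(\tau-\frac{W(y)}{1+\epsilon/2}\Big)\Big).$$

Hence $\int_{\Omega^c}|\varphi_m|\le n^{-c}$ for $m\in\mathcal I$, and the Gram matrix of these functions in $L^2(\Omega)$ is $I+O(n^{-c})$. There is therefore a function $\chi$ in their span, with $\|\chi\|_\infty=o(1)$, such that

$$\int_\Omega\chi\varphi_m=\int_{\Omega^c}\varphi_m\qquad\text{for all }m\in\mathcal I .$$

Set $\sigma=(1+\chi)\mathbb 1_\Omega-1$. Then $|\sigma|\le1$, and $\int\sigma\varphi_m=0$ for $m\in\mathcal I$. By (14),

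$$\iint k(x,y)\sigma(x)\sigma(y)\,d\gamma(x)\,d\gamma(y)\le C\sum_{m\notin\mathcal I}e^{-\mathbf t\cdot m}(1+|m|)^{2d}\le n^{-\theta'+o(1)}.$$

Testing against $1\in\mathcal H$ shows that $(1+\sigma)\gamma$ has mass $1+O(n^{-\theta'/2+o(1)})$. Its normalization $\tilde\gamma$ is a probability measure on $\Omega$. It has density at least $n^{-1+c}$ there, and $\mathrm{MMD}(\tilde\gamma)^2\le n^{-\theta'+o(1)}$.

**Upper bound: equal weights.** We use the following result of Kane (2015, Theorem 4). Let $V\ne\{0\}$ be a finite-dimensional space of bounded, continuous, mean-zero functions on a path-connected probability space, and let

$$K=\sup_{f\in V\setminus\{0\}}\frac{\sup f}{|\inf f|}.$$

For every $n>(\dim V-1)(K+1)$, there are $n$ points, not necessarily distinct, over which every $f\in V$ sums to zero.

Apply this to $(\Omega,\tilde\gamma)$ and the mean-zero polynomials of degree at most $D=\lceil C'\log n\rceil$. Take such an $f$ with $\inf_\Omega f=-1$. Then $f+1$ is nonnegative on $\Omega$ and has $\tilde\gamma$-mean $1$. By Markov's inequality for derivatives of polynomials, its maximum on the ellipsoid $\Omega$ is at most $CD^{2d}$ times its Lebesgue average. Thus $K\le CD^{2d}n^{1-c}$.

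For large $n$, there is consequently an empirical measure $\mu$ on $n$ points of $\Omega$ with the same moments as $\tilde\gamma$ up to degree $D$.

On $\Omega\times\Omega$, the kernel $k$ is the exponential of a quadratic polynomial of size $O(\log n)$. For $C'$ large, it is within $n^{-\theta}$ of a polynomial of degree at most $D$. Therefore

$$\iint k\,d(\mu-\tilde\gamma)^{\otimes2}\le4n^{-\theta}.$$

The triangle inequality gives $\mathrm{MMD}(\mu)^2\le n^{-\theta'+o(1)}$. We conclude by letting $\theta'\uparrow\theta$. $\square$

### A.8 Clustering in dimension one – Proof of Proposition 5

Let $N$ be the number of distinct tokens. By (6), they are zeros of $u'$ in $[-R,R]$, where $R=\sqrt{2\log n}/(1-\lambda)$.

By (8), the lower bound on $\delta$ in Appendix A.7, and $u_i\ge n^{-1/2}$, some token satisfies $|u''(x_i)|\ge n^{-C}$. The function $u$ is entire, and its definition gives $|u'(z)|\le n^C$ for complex $|z|\le5R$. Apply Jensen's formula to $u'(z)/(z-x_i)$ on the disc of center $x_i$ and radius $4R$. The other $N-1$ points lie within $2R$ of $x_i$, so $(N-1)\log2\le C\log n$.

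Conversely, let $q$ be a polynomial of degree $N$ that vanishes at all tokens and satisfies $\int q^2d\gamma=1$. Lemma 1 gives $\langle q^2,u\rangle=0$. Gaussian hypercontractivity gives $\|q\|_{L^4(\gamma)}\le3^{N/2}$. Hence

$$1=\langle q^2,1-u\rangle\le\delta\,\lambda^{-N}\|q^2\|_{L^2(\gamma)}\le\delta\,(3/\lambda)^N .$$

By Appendix A.6, a stable equilibrium has $\delta\le n^{-1/2}$. Therefore $N\ge c\log n$. $\square$
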